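\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\Sc}[1]{\mathscr{#1}}
\newcommand{\Mod}{\mathfrak{M}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{{\langle}}
\newcommand{\rb}{{\rangle}}
\newcommand{\fin}{{\dashv}}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{dfn}{Definition}[section]

\title{Markov substitute processes: which exponential families, and how to compute them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Catoni and Mainguy represented Markov substitute models as exponential
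families, non-constructively and under finiteness assumptions. We remove
these assumptions and prove a converse: up to conditioning on an event of
probability close to one, every computable exponential family containing the
word counts is a finite Markov substitute model. We show that no algorithm
finds the energy functions in general, give one for context-free models, and
construct an efficient polynomial time estimator that does not need them.
\end{abstract}

\section{Introduction}

Markov substitute processes \cite{Mainguy,CM} are random sentences whose
probability is multiplied by a fixed factor when certain expressions are
exchanged, whatever the context. The main theorem about them
\cite[Proposition 3.3]{CM} says that those with a prescribed support form an
exponential family, provided that there are finitely many substitute sets,
that these sets are finite, and that the support has finitely many
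components. The infinite syntactic categories of a grammar are thus left out.
Its authors also point out that their proof gives no efficient algorithm for
the energy functions, and hence no practical estimator.

We first free the theorem from its three finiteness assumptions
(Proposition~\ref{p:rep}). Our main result is a converse, showing that the
families obtained are essentially arbitrary computable ones
(Proposition~\ref{p:univ}). The same construction shows that the theorem has
no constructive version in general (Proposition~\ref{p:undec}). It does have
one when the substitute sets and the support come from a context-free grammar
(Proposition~\ref{p:cf}). Finally, the parameters can be estimated in
polynomial time without knowing the energy functions or the support, and with
no asymptotic loss at interior parameters (Proposition~\ref{p:est}).

The closest results we know of concern other questions. \cite{DO} prove that
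the existence of an equilibrium is undecidable for stochastic graph rewriting
with given rates. \cite{KK} decide whether two expressions are
interchangeable in a congruential context-free language, with no
probabilities involved. \cite{Uehara} estimate efficiently without the
partition function, when the energy is known.

\section{Markov substitute models and their graphs}

Let $D$ be a finite dictionary, $D^*$ the set of strings of words,
$\varepsilon$ the empty string and $D^+=D^*\setminus\{\varepsilon\}$. We write
$xyz$ for concatenation, $|s|$ for the length of $s$ and $|s|_a$ for the number
of occurrences of the word $a$ in $s$. Strings are ordered by length, then
lexicographically. This order is compatible with concatenation. Fix a domain
$\Sc{D}\subset D^+$ and a family $\Sc{B}$ of subsets of $D^+$.

\begin{dfn}
Following \cite{CM}, a probability measure $\Pp$ on $\Sc{D}$ is a
$\Sc{B}$-Markov substitute measure if, whenever $y,y'\in B\in\Sc{B}$, there is
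a real number $\beta(y,y')$, the substitute exponent, such that
\[
\Pp(xy'z)=\Pp(xyz)\exp\beta(y,y')
\]
for all $x,z\in D^*$ with $xyz,xy'z\in\Sc{D}$.
\end{dfn}

Let $\Sc{P}$ be the set of pairs $i=(y_{i,0},y_{i,1})$, with $y_{i,0}<y_{i,1}$,
lying in a common member of $\Sc{B}$. We order it by $y_{i,1}$, then by
$y_{i,0}$, so that each pair has finitely many predecessors. We call $\Sc{B}$
\emph{tractable} if membership in $\Sc{P}$ can be tested in polynomial time.
Any finite family of finite or context-free sets is tractable.

For $V\subset\Sc{D}$, the graph $\Sc{G}(V)$ has an edge of type $i$ from
$xy_{i,0}z$ to $xy_{i,1}z$ whenever both belong to $V$. Paths may follow edges
in either direction. The possible supports are the non-empty unions of
components of $\Sc{G}(\Sc{D})$ \cite[Proposition 3.1]{CM}. Given a non-empty
set $\Sc{C}$ of components, with union $\Omega$, let
$\Mod_{\Sc{C}}(\Sc{D},\Sc{B})$ be the set of $\Sc{B}$-Markov substitute
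measures with support $\Omega$.

\begin{dfn}
A function $f:\Omega\to\RR$ is admissible if its increment along an edge of
$\Sc{G}(\Omega)$ depends only on the type of the edge. The vector space of
admissible functions is denoted by $E(\Omega)$.
\end{dfn}

Since an edge not contained in $\Omega$ has both ends outside $\Omega$,
\begin{equation}\label{eq:model}
\Mod_{\Sc{C}}(\Sc{D},\Sc{B})=\Bigl\{e^f\,;\ f\in E(\Omega),\
\sum_{s\in\Omega}e^{f(s)}=1\Bigr\}.
\end{equation}
The word counts $s\mapsto|s|_a$ are always admissible.

\section{Exponential families without finiteness assumptions}

We carry out the loop construction of \cite{CM} on an arbitrary subset $V$ of
$\Sc{D}$, making every choice canonical. Let $\Sc{A}^V$ be the set of
\emph{active} pairs, the types that occur in $\Sc{G}(V)$. Let
$\QQ^{(\Sc{A}^V)}$ be the space of finitely supported rational vectors, with
basis $(\one_j)$. For a path $\pi$, let $\nu(\pi)$ be the vector counting its
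edges of each type, with a minus sign for those followed backwards. Let
$\Lambda^V$ be the span of the $\nu(\pi)$, where $\pi$ is a loop. The
\emph{free} pairs are
\[
\Sc{F}^V=\bigl\{i\in\Sc{A}^V\,;\ \one_i\notin\Lambda^V+
\operatorname{span}(\one_j,\ j\in\Sc{A}^V,\ j<i)\bigr\}.
\]
The corresponding vectors are independent modulo $\Lambda^V$. By induction,
each $\one_j$ is congruent to a combination of those with $i\le j$. They
therefore form a basis of the quotient, and we can define rational numbers
$e^V_{i,j}$ and $U^V_i(s)$ by
\[
\one_j\equiv\sum_{i\in\Sc{F}^V}e^V_{i,j}\one_i,\qquad
\nu(\pi_s)\equiv\sum_{i\in\Sc{F}^V}U^V_i(s)\one_i\pmod{\Lambda^V},
\]
where $\pi_s$ is any path to $s$ from the least sentence of its component in
$\Sc{G}(V)$. Both sums have finitely many non-zero terms. We extend these
coefficients by zero for $i\notin\Sc{F}^V$, and omit $V$ when $V=\Omega$. The
$U_i$ are the \emph{energy functions}, with the sign opposite to that of
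\cite{CM}.

\begin{prop}\label{p:rep}
Let $\Sc{D}$, $\Sc{B}$ and $\Sc{C}$ be arbitrary. The model
$\Mod_{\Sc{C}}(\Sc{D},\Sc{B})$ consists of the measures
\[
\Pp_\beta(s)=Z_\beta^{-1}\exp\Bigl(\beta_C+\sum_{i\in\Sc{F}}\beta_iU_i(s)\Bigr),
\qquad s\in C\in\Sc{C},
\]
where $\beta\in\RR^{\Sc{F}\cup\Sc{C}}$ is such that the normalizing sum
$Z_\beta$ is finite. The exponent of $j\in\Sc{A}$ is $\sum_i\beta_ie_{i,j}$.
We have $\Pp_\beta=\Pp_{\beta'}$ if and only if $\beta-\beta'$ is zero on
$\Sc{F}$ and constant on $\Sc{C}$.

Let finite sets $V_n$ increase to $\Omega$, and fix $j\in\Sc{A}$ and
$s\in\Omega$. For all large $n$, the pair $j$ is active in $V_n$, it is free in
$V_n$ if and only if $j\in\Sc{F}$, and
\[
e^{V_n}_{\cdot,j}=e_{\cdot,j},\qquad U^{V_n}(s)=U(s).
\]
If $\Sc{B}$ is tractable, the objects attached to a finite set $V$ can be
computed in time polynomial in the total length of its sentences.
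\end{prop}

\begin{proof}
The increments of $f\in E(\Omega)$ define a $\QQ$-linear map
$\QQ^{(\Sc{A})}\to\RR$ that vanishes on $\Lambda$. Let $\beta_i$ be its value
at $\one_i$, and $\beta_C$ the value of $f$ at the least sentence of $C$.
Summing along $\pi_s$ gives $f(s)=\beta_C+\sum_{i\in\Sc{F}}\beta_iU_i(s)$.
Conversely, $U_i$ increases by $e_{i,j}$ along every edge of type $j$. So any
function of this form is admissible, with increments $\sum_i\beta_ie_{i,j}$.
For a free pair $j$ this increment is $\beta_j$, so that $f$ determines
$\beta$. The first part now follows from \eqref{eq:model}.

Let $J$ be the finite set of pairs $i\le j$. The sets $\Sc{A}^{V_n}\cap J$
increase to $\Sc{A}\cap J$, and the finite-dimensional spaces
$\Lambda^{V_n}\cap\QQ^J$ increase to $\Lambda\cap\QQ^J$. Both sequences are
therefore eventually constant. They determine $\Sc{F}^{V_n}\cap J$ and
$e^{V_n}_{\cdot,j}$. As soon as $V_n$ contains $\pi_s$, we have
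$U^{V_n}(s)=\sum_k\nu_k(\pi_s)e^{V_n}_{\cdot,k}$, a finite sum whose terms are
eventually constant.

When $V$ is finite, we list the edges by trying each pair of sentences with
each common prefix and suffix. A spanning forest provides the paths $\pi_s$,
and its fundamental cycles span $\Lambda^V$. What remains is Gaussian
elimination over $\QQ$.
\end{proof}

One may take for $V_n$ the first $n$ values of an i.i.d.\ sample, which
increase to $\Omega$ almost surely. When $\Sc{P}$ is finite, $\Sc{A}$, $\Sc{F}$
and $e$ are then recovered exactly after finitely many observations. The next
section shows that no algorithm can recognize in general when an exploration
of $\Omega$ has reached this stage.

\section{Exponential families as Markov substitute processes}

\begin{dfn}
Let $L\subset D^+$ be non-empty, and let $U:L\to\ZZ^d$, $d\ge1$, have a
recursively enumerable graph. The set of all probability measures on $L$
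proportional to $\exp(\theta\cdot U)$, $\theta\in\RR^d$, is called a computable
exponential family. It contains the word counts if each $|\cdot|_a$ is, on $L$,
a linear combination of $1,U_1,\dots,U_d$.

Let $D'$ contain $D$ and two brackets $\lb$ and $\rb$. The trace of a measure
$\Pp$ on $D'^+$ with $\Pp(\lb D^+\rb)>0$ is the conditional law
$s\mapsto\Pp(\lb s\rb)/\Pp(\lb D^+\rb)$ on $D^+$.
\end{dfn}

\begin{prop}\label{p:univ}
If $\Sc{P}$ and $\Sc{C}$ are finite and $\Sc{D}$ is recursively enumerable,
then $\Mod_{\Sc{C}}(\Sc{D},\Sc{B})$ is a computable exponential family
containing the word counts.

Conversely, let $\mathfrak{E}$ be any computable exponential family containing
the word counts. There are a finite dictionary $D'$, a finite family $\Sc{B}$
of pairs and a component $C$ of $D'^+$ such that the traces of the members of
$\Mod_{\{C\}}(D'^+,\Sc{B})$ are exactly the members of $\mathfrak{E}$.
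Moreover, for any $\eta>0$, each member of $\mathfrak{E}$ is the trace of a
measure $\Pp$ of this model with $\Pp(\lb D^+\rb)>1-\eta$.
\end{prop}

The condition on word counts cannot be dropped, since a Markov substitute
model is stable under tilting by $\exp(-|s|_a)$.

The proof simulates a machine by substitutions, as in \cite{Post}, and
penalizes length to obtain convergence, as in \cite{DO}. Two further
difficulties arise. Each instruction brings an exponent of its own, which must
not show in the trace. And the whole of $\mathfrak{E}$ must be reached,
including parameters on the boundary of the domain of convergence.

We allow multivalued energies. Given a non-empty set
$\Gamma\subset D^+\times\ZZ^d$, let $L$ be its projection on $D^+$. Let
$H(\Gamma)$ be the space of functions $g:L\to\RR$ for which there are
$c\in\RR$, $\kappa\in\RR^D$ and $\theta\in\RR^d$ such that
\begin{equation}\label{eq:H}
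g(s)=c+\sum_{a\in D}\kappa_a|s|_a+\theta\cdot v\qquad\text{for all }(s,v)\in\Gamma.
\end{equation}

\begin{lemma}\label{l:sim}
From a program enumerating $\Gamma$ one can compute a finite dictionary $D'$,
a finite family of pairs, and a sentence whose component $C$ in $D'^+$ has the
following properties.
\begin{enumerate}
\item[(i)] $C\cap\lb D^+\rb=\lb L\rb$.
\item[(ii)] For any $f\in E(C)$, the function $s\mapsto f(\lb s\rb)$ belongs
to $H(\Gamma)$.
\item[(iii)] For any $g\in H(\Gamma)$ there are $f_\lambda\in E(C)$,
$\lambda>0$, with $f_\lambda(\lb s\rb)=g(s)$ on $L$. If $\sum_Le^g<\infty$, the
sum of $e^{f_\lambda}$ over $C\setminus\lb L\rb$ tends to zero as
$\lambda\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The machine.} Let $\Sigma$ consist of a copy $\bar a$ of each $a\in D$
and of the set $X=\{x_k^+,x_k^-\,;\ 1\le k\le d\}$. Define morphisms
$\sigma:\Sigma^*\to D^*$ and $v:\Sigma^*\to\ZZ^d$ by
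\[
\sigma(\bar a)=a,\qquad\sigma(x_k^\pm)=\varepsilon,\qquad
v(\bar a)=0,\qquad v(x_k^\pm)=\pm\one_k.
\]
Fix a deterministic Turing machine accepting exactly $\Gamma$. Let $K$ be the
set of $u\in\Sigma^*$ such that it accepts $(\sigma(u),v(u))$ using at most
$|u|$ cells. Since $x_k^+x_k^-$ can serve as padding,
\begin{equation}\label{eq:K}
\{(\sigma(u),v(u))\,;\ u\in K\}=\Gamma,\qquad Kx_k^+x_k^-\subset K.
\end{equation}

The set $K$ is accepted by a deterministic linear bounded automaton. We give
it a tape alphabet $T$ with two tracks: a read-only track over
$\Sigma\cup\{\#\}$ and a work track. Cells whose work track is blank are
identified with elements of $\Sigma\cup\{\#\}$. Let $Q$ be its set of states.
A configuration is a string in $T^*QT^*$. Instructions have the form
$qt_1\to t_2q'$ or $t_0qt_1\to q't_0t_2$, and at most one applies to any
configuration.

Starting from the state $q_0$, the automaton marks its first cell and checks
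that the tape begins with $u\#$ for some $u\in\Sigma^*$. It then works within
these cells. If $u\in K$, it clears its work track and steps to the right of
$\#$ into a state $q_f$. This state is entered in no other way and has no
instruction. Call a configuration \emph{accepting} if its run ends in
$T^*q_f$. Then, for any $t\in T^*$,
\begin{equation}\label{eq:acc}
q_0t\text{ is accepting}\iff t\in K\#,
\end{equation}
and in that case the run ends at $tq_f$. By determinism, two consecutive
configurations are either both accepting or both not.

\emph{The pairs.} Put $\Theta=T\cup Q$ and
$D'=D\cup\{\lb,\rb\}\cup\Theta\cup\{p,\fin\}$. The elements of
$\Theta\cup\{p,\fin\}$ are called auxiliary. The pairs are
\[
\begin{array}{lll}
\text{(a)}&\lb\ \leftrightarrow\ x\lb,&x\in\Theta,\\
\text{(b)}&\rb\ \leftrightarrow\ p\#\fin,\\
\text{(c)}&ap\ \leftrightarrow\ p\bar a,&a\in D,\\
\text{(d)}&p\ \leftrightarrow\ px,&x\in X,\\
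\text{(e)}&\lb p\ \leftrightarrow\ \lb q_0,\\
\text{(f)}&y\ \leftrightarrow\ y',&y\to y'\text{ an instruction},\\
\text{(g)}&xq_f\fin\ \leftrightarrow\ q_f\fin,&x\in T.
\end{array}
\]
Let $C$ be the component of $s_*=\lb q_f\fin$. Extend $\sigma$ and $v$ to
$D'^*$ as follows: on $T$ use the read-only track, put $\sigma(a)=a$ on $D$, and
let all values not yet defined be trivial.

\emph{Proof of} (i). Consider the sentences $w\lb m$ with $w\in\Theta^*$ and
\[
m\in D^*\rb\ \cup\ D^*pT^*\fin\ \cup\ T^*QT^*\fin.
\]
Every substitution, in either direction, preserves this form. In particular,
(f) acts either inside $w$ or as a machine step on the configuration in $m$.
Call $m$ accepting if it is an accepting configuration followed by $\fin$. Let
$\Omega'$ be the set of those $w\lb m$ for which $m$ is accepting or
$\sigma(m)\in L$.

Substitutions (a)--(f) preserve $\sigma(m)$, and both ends of an edge (g) are
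accepting. Only (e) can join an accepting sentence to a non-accepting one.
When it does, \eqref{eq:K} and \eqref{eq:acc} give
\begin{equation}\label{eq:join}
(\sigma(m),v(m))\in\Gamma.
\end{equation}
Hence $\Omega'$ is a union of components. It contains $s_*$, so that
$C\subset\Omega'$ and $C\cap\lb D^+\rb\subset\lb L\rb$. For the reverse
inclusion, each $u\in K$ gives a path
\begin{multline}\label{eq:path}
\lb\sigma(u)\rb\xrightarrow{\text{(b)}}\lb\sigma(u)p\#\fin
\xrightarrow{\text{(c),(d)}}\lb pu\#\fin\\
\xrightarrow{\text{(e)}}\lb q_0u\#\fin
\xrightarrow{\text{(f)}}\lb u\#q_f\fin\xrightarrow{\text{(g)}}s_*,
\end{multline}
in which $u$ is written from right to left, one symbol at each step.

\emph{Proof of} (ii). Let $f\in E(C)$. Let $b(x)$ be its increment when $\lb$
is replaced with $x\lb$, and extend $b$ additively to $\Theta^*$. For any
$w\in\Theta^*$ we have $ws_*\in C$ and $f(ws_*)=f(s_*)+b(w)$. An instruction
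$y\to y'$ joins $ys_*$ to $y's_*$, so its increment is $b(y')-b(y)$, there and
hence everywhere in $C$.

The increments along the run in \eqref{eq:path} thus add up to
$b(q_f)-b(q_0)$, whatever $u$ may be. The other steps contribute a constant
and, for each symbol of $u$, a term depending only on that symbol. So there
are constants $c$ and $\kappa_x$ such that
\[
f(\lb\sigma(u)\rb)=c+\sum_{x\in\Sigma}\kappa_x|u|_x,\qquad u\in K.
\]
Comparing $u$ with $ux_k^+x_k^-$ gives $\kappa_{x_k^-}=-\kappa_{x_k^+}$. By
\eqref{eq:K}, we obtain \eqref{eq:H} with $\kappa_a=\kappa_{\bar a}$ and
$\theta_k=\kappa_{x_k^+}$.

\emph{Proof of} (iii). Let $g$ satisfy \eqref{eq:H}. On $\Omega'$, put
\[
G(m)=\begin{cases}
c+\sum_a\kappa_a|\sigma(m)|_a+\theta\cdot v(m)&\text{if $m$ is accepting},\\
g(\sigma(m))&\text{otherwise},
\end{cases}
\]
and let $f_\lambda(w\lb m)$ be $G(m)$ minus $\lambda$ times the number of
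auxiliary symbols in $wm$. The function $G$ does not change along edges
(a)--(f): instructions preserve $\sigma$ and $v$, and \eqref{eq:join} covers
(e). Along an edge (g), its increment depends only on $x$. So $f_\lambda$ is
admissible, and it extends $g$.

Let $Z=\sum_Le^g<\infty$ and $\rho=(|\Theta|+2)e^{-\lambda}<1$. A non-accepting
sentence of $\Omega'$ is determined by $\sigma(m)\in L$, by $w$, and by the
string of auxiliary symbols of $m$. The last two are both empty exactly on
$\lb L\rb$. An accepting $m$ is a non-empty string of auxiliary symbols, and
$G(m)\le c+M|m|$ for a constant $M$. Therefore
\[
\sum_{\Omega'\setminus\lb L\rb}e^{f_\lambda}\le
Z\Bigl(\frac1{(1-\rho)^2}-1\Bigr)+\frac{e^c}{1-\rho}\sum_{k\ge1}(e^M\rho)^k,
\]
which tends to zero as $\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:univ}]
For the first part, take the indicators of the components and the energies of
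Proposition~\ref{p:rep}, multiplied by a common denominator of the finite
matrix $e$. A program containing $e$ and the least sentence of each component
enumerates the graph of these functions by exploring all paths. They span
$E(\Omega)$, which contains the word counts.

For the converse, apply Lemma~\ref{l:sim} to the graph $\Gamma$ of $U$. By the
assumption on word counts, $H(\Gamma)$ is the span of $1,U_1,\dots,U_d$. Every
trace then belongs to $\mathfrak{E}$ by (i) and (ii). If $e^g\in\mathfrak{E}$,
then for large $\lambda$ the normalization of $e^{f_\lambda}$ on $C$ is the
required measure, by (iii).
\end{proof}

\begin{prop}\label{p:undec}
Take as input a finite dictionary $D$, a finite family of pairs and a
sentence, with component $C$ in $D^+$. No algorithm returns the number of free
pairs of $C$. No algorithm returns programs evaluating on $C$ a finite family
of rational-valued functions that span $E(C)$.

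Moreover, for any computable $\varphi:\mathbb{N}\to\ZZ$, there is one such
model in which $\varphi(n)$, $n\ge1$, is a fixed rational affine combination of
the energies of $\lb a^n\rb$.
\end{prop}

\begin{proof}
Given a Turing machine, let $\Gamma$ contain $(ab,0)$ and $(ba,1)$, and also
$(ba,0)$ if the machine halts. All the functions of $H(\Gamma)$ agree at $ab$
and $ba$ if and only if it halts. By Lemma~\ref{l:sim}, the same is true of the
functions of $E(C)$ at $\lb ab\rb$ and $\lb ba\rb$. Evaluating a spanning
family at these two sentences would thus solve the halting problem.

In this model all the pairs (a)--(g) are active, so the number of free pairs
gives $\dim\Lambda$. Knowing it, we could enumerate loops until they span
$\Lambda$, find a path $\pi$ between the two sentences, and test whether
$\nu(\pi)\in\Lambda$. This would again solve the halting problem.

For the last statement take $\Gamma=\{(a^n,\varphi(n))\,;\ n\ge1\}$. By (iii),
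$\varphi(n)$ is a fixed real affine combination of the energies of
$\lb a^n\rb$. The finitely many coefficients solve a rational linear system,
so they can be chosen rational.
\end{proof}

Thus, even in a fixed model, evaluating the energies can be as hard as any
prescribed computable function.

\section{Context-free models}

Consider a context-free grammar in Chomsky normal form, possibly ambiguous, in
which every nonterminal occurs in the derivation of some sentence. Let
$L_A\subset D^+$ be the set of strings derived from the nonterminal $A$, and
$L$ the set derived from the start symbol. Take $\Sc{D}=D^+$ and let $\Sc{B}$
be the family of the sets $L_A$, which are usually infinite.

For $L$ to be a possible support, it is necessary and sufficient that it be a
union of components. These are the \emph{congruential} grammars of
\cite{Clark}. Since $L\in\Sc{B}$, it is then a single component.

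\begin{prop}\label{p:cf}
There is an algorithm that, given a congruential grammar, computes integer
weights $\theta^1,\dots,\theta^k$ on its productions with the following
properties. The total $\theta^i$-weight $U_i(s)$ of a parse tree of $s\in L$
does not depend on the tree, and $1,U_1,\dots,U_k$ is a basis of $E(L)$.

Consequently $\Mod_{\{L\}}(D^+,\Sc{B})$ is the exponential family with energy
functions $U_1,\dots,U_k$, and these are evaluated by parsing, in $O(|s|^3)$
operations.
\end{prop}

We use the following theorem of \cite{HK} (see also
\cite[Theorem 2]{Worrell}): \emph{it is decidable whether two one-way
multitape finite automata have the same number of accepting runs on every
input.} The rewriting system below, and the idea of shortening irreducible
contexts with a deterministic automaton, come from \cite{AB,KK}. The argument
on overlaps adapts the critical pair argument of \cite{SOK} to a system that
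need not be confluent outside $L$.

Let $w_A$ be the least element of $L_A$ and $w_0$ that of $L$. For a production
$r$ of the form $A\to A'A''$ or $A\to a$, put $\ell_r=w_{A'}w_{A''}$ or
$\ell_r=a$ respectively. If $\ell_r\neq w_A$, we call $r$ a \emph{rule}, and
let it rewrite $\ell_r$ into $w_A$ in any context. A \emph{reduction} is a
sequence of such steps. A string is \emph{irreducible} if no rule applies.
Each step makes the string smaller, and preserves both membership and
non-membership in $L$.

Let $\theta$ give a real weight to each rule, and weight zero to the other
productions. Rules used backwards count negatively in the weight of a path.
Read from the leaves up, a parse tree of $y\in L_A$ gives a reduction of $y$ to
$w_A$ with the same weight as the tree. Call $\theta$ \emph{coherent} if, for
each $s\in L$, all reductions from $s$ to $w_0$ have the same weight
$f_\theta(s)$.

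\begin{lemma}\label{l:coh}
The map $\theta\mapsto f_\theta$ is a linear isomorphism from the coherent
weights onto $\{f\in E(L)\,;\ f(w_0)=0\}$.
\end{lemma}

\begin{proof}
If $\theta$ is coherent, $f_\theta$ decreases by $\theta_r$ at each application
of $r$ in $L$. Let $y,y'\in L_A$ and $xyz\in L$. Reducing both $y$ and $y'$ to
$w_A$ shows that $f_\theta(xyz)-f_\theta(xy'z)$ is the difference between the
weights of fixed parse trees of $y$ and $y'$. So $f_\theta$ is admissible.
Conversely, each rule applies somewhere in $L$, and its two sides lie in some
$L_A$. Its weight is therefore determined by an admissible $f$, as the
decrease of $f$ along it. If $f(w_0)=0$, every reduction from $s$ to $w_0$ then
has weight $f(s)$.
\end{proof}

\begin{lemma}\label{l:aut}
Given $m\in D^+$ and integer weights $\theta$, one can construct a
deterministic two-tape automaton, with integer weights on its transitions,
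having the following properties. It reads $x$ from right to left and $z$ from
left to right, each followed by an end marker. It accepts exactly when $x$ and
$z$ are irreducible and $xmz\in L$. The total weight $g_m(x,z)$ of the run is
then the weight of a path from $xmz$ to $w_0$ through sentences not larger than
$xmz$.
\end{lemma}

\begin{proof}
Irreducible strings form a regular language. Let $h$ be a morphism to a finite
monoid recognizing it, and let $W=\max_A|w_A|$.

Take a parse tree of $xmz\in L$, with $x$ and $z$ irreducible. A node $A$ whose
yield does not meet $m$ has an irreducible yield, which must be $w_A$. A node
$A$ that meets $m$ has a yield $um'v$. Here $m'$ is an interval of $m$, $u$ is
a suffix of $x$, empty unless $m'$ begins $m$, and $v$ is a prefix of $z$,
empty unless $m'$ ends $m$. Label this node with $A$, the position of $m'$,
$h(u)$ and $h(v)$. Let $H$ be the number of possible labels and
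$N=2^{H+1}W$.

Define the height of a node meeting $m$ as the largest number of nodes in a
downward chain of such nodes starting from it. By induction, a node of height
$k$ has a yield of length at most $2^kW$. If $|xz|\ge N$, there is thus a node
of height $H+1$, and a label is repeated along a chain starting from it.
Reducing the two corresponding yields to $w_A$, we find a suffix $u$ of $x$, a
prefix $v$ of $z$, a suffix $u'$ of $u$ and a prefix $v'$ of $v$ such that
\begin{equation}\label{eq:contr}
\begin{gathered}
|u'v'|<|uv|\le N,\qquad h(u')=h(u),\qquad h(v')=h(v),\\
umv\text{ and }u'mv'\text{ reduce to a common string}.
\end{gathered}
\end{equation}
Call any such replacement of $(u,v)$ with $(u',v')$ a \emph{contraction}. The
finite list of contractions can be computed from \eqref{eq:contr}. For each,
fix a path from $umv$ down to a common string and up to $u'mv'$. In any
context, this path visits no string larger than its starting point. Every
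contraction keeps $x$ and $z$ irreducible and does not affect whether
$xmz\in L$.

The automaton checks in its finite control that its inputs are irreducible. It
keeps in two buffers the last $N$ words of the current $x$ and the first $N$
words of the current $z$, refilling them as long as the tapes allow. If the
refilled buffers hold at least $N$ words in all, it applies the first
applicable contraction and adds the weight of its path. If none applies it
rejects, which is correct by the above. If they hold fewer than $N$ words,
both tapes are exhausted. It then accepts if the current $xmz$ is in $L$, and
adds the weight of a fixed reduction to $w_0$. The run terminates because
contractions decrease $|xz|$.
\end{proof}

An \emph{overlap} is a string $o$ covered by occurrences of $\ell_r$ and
$\ell_{r'}$ that share at least one position. Write $y$ and $y'$ for the
results of applying the rules $r$ and $r'$ there. There are finitely many
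overlaps, and for each the automata for $y$ and $y'$ accept the same inputs.

\begin{lemma}\label{l:dec}
Integer weights $\theta$ are coherent if and only if, for every overlap and
every accepted input,
\begin{equation}\label{eq:ov}
\theta_r+g_y(x,z)=\theta_{r'}+g_{y'}(x,z).
\end{equation}
This condition is decidable.
\end{lemma}

\begin{proof}
If $\theta$ is coherent, both sides are equal to $f_\theta(xoz)$. Conversely,
assume \eqref{eq:ov}, and suppose that $s$ is the least sentence of $L$ having
two reductions to $w_0$ with different weights. Then $f_\theta(t)$ is defined
for $t<s$ in $L$, and it is the weight of every path from $t$ to $w_0$ that
stays below $s$. To a step $s\to t$ using the rule $r$, assign the value
$\theta_r+f_\theta(t)$.

Two steps at disjoint places commute, so they have the same value. For two
overlapping steps, write $s=xoz$. If $x$ or $z$ is reducible, a third step is
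disjoint from both, and the values are again equal. Otherwise
$g_y(x,z)=f_\theta(xyz)$ and $g_{y'}(x,z)=f_\theta(xy'z)$ by
Lemma~\ref{l:aut}, and the values are equal by \eqref{eq:ov}. All reductions
from $s$ to $w_0$ thus have the same weight, a contradiction.

To decide \eqref{eq:ov}, add $\theta_r$, respectively $\theta_{r'}$, to the
transitions reading the end marker of $x$. Merge each sequence of non-reading
transitions, whose length is bounded, with the reading transition before it.
Add one large constant to all the weights of both automata, to make them
non-negative. This changes the two totals by the same amount, as the same
symbols are read. Finally replace a transition of weight $k$ with $2^k$
parallel ones. Then \eqref{eq:ov} says that the two automata have the same
number of accepting runs on every input, which is decidable by \cite{HK}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cf}]
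For $n=1,2,\dots$, consider the weights for which the condition defining
coherence holds on all sentences of length at most $n$. They solve a finite
computable system of integer linear equations. Compute an integer basis of its
solutions, test each basis vector by Lemma~\ref{l:dec}, and stop when all are
coherent. These finite-dimensional spaces decrease to the space of coherent
weights. So the algorithm stops, and it does so with a basis of that space.
Lemma~\ref{l:coh} and \eqref{eq:model} complete the proof.
\end{proof}

\section{Efficient estimation in polynomial time}

Return to arbitrary $\Sc{D}$, $\Sc{B}$ and $\Sc{C}$, and let $S_1,\dots,S_n$ be
an i.i.d.\ sample from $\Pp\in\Mod_{\Sc{C}}(\Sc{D},\Sc{B})$. We estimate
\[
\psi(\Pp)=\sum_sa_0(s)\log\Pp(s),
\]
where $a_0$ is a given rational vector with finite support in $\Omega$. Every
exponent of an active pair has this form. So does every coordinate of $\beta$
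in Proposition~\ref{p:rep}, under the normalization $Z_\beta=1$. In place of
the Monte Carlo approximation of the maximum likelihood estimator referred to
in \cite{CM}, we use weighted least squares on log-frequencies. This method is
classical for finite tables \cite{GSK}; we apply it on a growing random part
of the graph.

For $V\subset\Omega$, let $R(V)$ be the real span of the vectors
$(\delta_{s'}-\delta_s)-(\delta_{t'}-\delta_t)$, where $(s,s')$ and $(t,t')$
are edges of $\Sc{G}(V)$ of the same type. Put $R=R(\Omega)$. A function $f$ is
admissible if and only if $\sum_sr(s)f(s)=0$ for all $r\in R$.

Let $n_0=\lfloor\sqrt n\rfloor$. Let $\widetilde\Pp$ be the empirical measure
of the first $n_0$ observations and $\widehat\Pp$ that of the others. Define
\begin{gather*}
V=\{s\,;\ \widetilde\Pp(s)\ge n_0^{-1/4}\},\qquad
\widehat a=\mathop{\mathrm{argmin}}_{a\in a_0+R(V)}\
\sum_{s\in V}\frac{a(s)^2}{\widetilde\Pp(s)},\\
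\widehat\psi=\sum_{s\in V}\widehat a(s)\log\widehat\Pp(s).
\end{gather*}
If $V$ does not contain the support of $a_0$, or if $\widehat\Pp$ vanishes
somewhere on $V$, put $\widehat\psi=0$. This estimator uses only $\Sc{B}$,
$a_0$ and the sample.

\begin{prop}\label{p:est}
If $\Sc{B}$ is tractable, the rational numbers $\widehat a(s)$ and
$\widehat\Pp(s)$ are computable in time polynomial in the total length of the
sample. For any $\Sc{B}$ and any $\Pp$ in the model,
\begin{equation}\label{eq:lin}
\sqrt n\,\bigl(\widehat\psi-\psi(\Pp)\bigr)=
\frac1{\sqrt n}\sum_{k=1}^n\bigl(\phi(S_k)-\EE\phi\bigr)+o_{\Pp}(1),
\end{equation}
where $\phi$ is the orthogonal projection of $a_0/\Pp$ on
$E(\Omega)\cap L^2(\Pp)$. In particular $\widehat\psi$ is asymptotically
normal.

If $\Sc{F}$ is finite and $\EE\exp(t|U_i|)<\infty$, $i\in\Sc{F}$, for some
$t>0$, then $\widehat\psi$ is asymptotically efficient at $\Pp$ in
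$\Mod_{\Sc{C}}(\Sc{D},\Sc{B})$, even when $\Sc{C}$ is infinite. This covers
every interior point of the parameter set of \cite[Proposition 3.3]{CM}.
\end{prop}

\begin{proof}
The edges of $\Sc{G}(V)$ are listed as in Proposition~\ref{p:rep}, and
$\widehat a$ is then obtained from a rational linear system of polynomial
size.

Consider the Hilbert norm $\|a\|^2=\sum_sa(s)^2/\Pp(s)$, and let $a_*$ be the
element of least norm in the closure of $a_0+R$. The map $a\mapsto a/\Pp$ is an
isometry onto $L^2(\Pp)$. It sends $R^\perp$ onto $E(\Omega)\cap L^2(\Pp)$,
which is therefore closed, and $\phi=a_*/\Pp$.

Since $\EE\sum_s(\widetilde\Pp(s)-\Pp(s))^2\le1/n_0$, we have
\[
\eta=\sup_{s\in V}\bigl|\Pp(s)/\widetilde\Pp(s)-1\bigr|=O_{\Pp}(n_0^{-1/4}).
\]
With probability tending to one, $V$ contains any given finite subset of
$\Omega$, and $\Pp\ge n_0^{-1/4}/2$ on $V$. Any fixed $a\in a_0+R$ thus belongs
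to $a_0+R(V)$ with probability tending to one, and then
$(1-\eta)\|\widehat a\|^2\le(1+\eta)\|a\|^2$. As $\|a\|$ can be taken
arbitrarily close to $\|a_*\|$,
\begin{equation}\label{eq:conv}
\|\widehat a-a_*\|^2=\|\widehat a\|^2-\|a_*\|^2=o_{\Pp}(1).
\end{equation}

Because $\log\Pp$ is admissible, $\sum_s\widehat a(s)\log\Pp(s)=\psi(\Pp)$
exactly, so the restriction to $V$ introduces no approximation error. Moreover
\[
\sum_{s\in V}\bigl(\widehat\Pp(s)/\Pp(s)-1\bigr)^2=O_{\Pp}(n_0^{1/2}/n)
=o_{\Pp}(n^{-1/2}),
\]
and $|\widehat a(s)|\le\|\widehat a\|=O_{\Pp}(1)$. Using
$|\log(1+u)-u|\le u^2$ for $|u|\le1/2$, we obtain
\[
\widehat\psi-\psi(\Pp)=\sum_s\frac{\widehat a(s)}{\Pp(s)}
\bigl(\widehat\Pp(s)-\Pp(s)\bigr)+o_{\Pp}(n^{-1/2}).
\]
Given the first $n_0$ observations, replacing $\widehat a$ with $a_*$ in this
sum causes a centered error of variance at most
$\|\widehat a-a_*\|^2/(n-n_0)$. By \eqref{eq:conv} this error is
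$o_{\Pp}(n^{-1/2})$. Since $n_0/n\to0$, we get \eqref{eq:lin}.

For the last part, let $f$ be a linear combination of the $U_i$ plus a bounded
function of the component. For small $|t|$, the measures $\Pp_t$ proportional
to $e^{tf}\Pp$ form a regular submodel with score $f-\EE f$, and
\[
\frac{d}{dt}\psi(\Pp_t)\Big|_{t=0}=\sum_sa_0(s)\bigl(f(s)-\EE f\bigr)
=\EE\bigl[(\phi-\EE\phi)(f-\EE f)\bigr].
\]
Every element of $E(\Omega)\cap L^2(\Pp)$ is a combination of the $U_i$ plus a
square integrable function of the component, so these $f$ are dense in that
space. Hence $\phi-\EE\phi$ is the efficient influence function. An estimator
that is asymptotically linear with this influence function is regular and
attains the bound of the convolution theorem \cite[Lemma 25.23]{vdV}.
\end{proof}

\section{Examples}

\subsection{An unambiguous grammar with a hidden constraint}

Consider the grammar $S\to Ac\mid dB$, $A\to a\mid Ab$, $B\to c\mid bB$, put in
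normal form by adding one nonterminal for each word. It is congruential and
unambiguous, and generates $\{a,d\}b^*c$. Its rules are $dc\to ac$, $ab\to a$
and $bc\to c$. The sentence $abc$ reduces to $ac$ by either of the last two, as
in the first example of \cite{CM}, which forces their weights to be equal. The
energies are therefore $|s|_b$ and $|s|_d$, although the corresponding
probabilistic grammar has three parameters. Coherence is thus stronger than
the agreement of the parse trees of each sentence.

\subsection{Irregular parameter sets}

Take the pairs $\{ab,ba\}$, $\{c,ca\}$ and $\{d,bd\}$, and the component
$c\{a,b\}^*d$. Let $I(s)$ be the number of pairs of positions with a $b$
somewhere before an $a$. Each of the three substitutions changes one of
$I(s)$, $|s|_a$ and $|s|_b$ by one unit and leaves the other two unchanged, so
these are the energies. Since $I(cb^na^nd)=n^2$, normalization forces the
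coefficient of $I$ to be at most zero. The independent processes of \cite{CM},
conditioned on this component, therefore lie on the boundary of the parameter
set. There the maximum likelihood estimator of that coefficient has errors of
one sign only, so it cannot have a non-degenerate normal limit, whereas
\eqref{eq:lin} still holds.

The parameter set may even have no interior. Apply Lemma~\ref{l:sim} to the
graph of $a^n\mapsto(-1)^nn^2$. By (ii), every admissible $f$ satisfies
$f(\lb a^n\rb)=c+\kappa n+\theta(-1)^nn^2$. The linear form $f\mapsto\theta$ is
non-zero by (iii), yet it vanishes whenever $e^f$ is summable. The number of
free pairs can thus exceed the dimension of the model.

\section{Conclusion}

The representation of Markov substitute models as exponential families needs
no finiteness assumption. For finite models on $D^+$ it is sharp: up to
conditioning on an event of probability close to one, the only restrictions on
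the family are computability and the presence of the word counts. Its energy
functions cannot be computed from the substitute sets in general. They can be
for congruential grammars, and efficient estimation does not require them. We
have not bounded the running time of the algorithm that finds the weights in
Proposition~\ref{p:cf}, and Proposition~\ref{p:est} is asymptotic for each
fixed model. Quantitative versions of both remain to be found.

\begin{thebibliography}{}

\bibitem[Autebert and Boasson, 1992]{AB}
Autebert, J.-M. and Boasson, L. (1992).
The equivalence of pre-NTS grammars is decidable.
{\em Mathematical Systems Theory}, 25(1):61--74.

\bibitem[Catoni and Mainguy, 2016]{CM}
Catoni, O. and Mainguy, T. (2016).
Markov substitute processes: a new model for linguistics and beyond.
arXiv:1603.07850.

\bibitem[Clark, 2010]{Clark}
Clark, A. (2010).
Distributional learning of some context-free languages with a minimally
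adequate teacher. In {\em ICGI 2010}, LNCS 6339, pages 24--37. Springer.

\bibitem[Danos and Oury, 2010]{DO}
Danos, V. and Oury, N. (2010).
Equilibrium and termination. arXiv:1006.1430.

\bibitem[Grizzle et al., 1969]{GSK}
Grizzle, J.~E., Starmer, C.~F., and Koch, G.~G. (1969).
Analysis of categorical data by linear models.
{\em Biometrics}, 25(3):489--504.

\bibitem[Harju and Karhum\"aki, 1991]{HK}
Harju, T. and Karhum\"aki, J. (1991).
The equivalence problem of multitape finite automata.
{\em Theoretical Computer Science}, 78(2):347--355.

\bibitem[Kanazawa and Kapp\'e, 2018]{KK}
Kanazawa, M. and Kapp\'e, T. (2018).
Decision problems for Clark-congruential languages. arXiv:1805.04402.

\bibitem[Mainguy, 2014]{Mainguy}
Mainguy, T. (2014).
{\em Markov Substitute Processes}. PhD thesis, ENS, Paris.

\bibitem[Post, 1947]{Post}
Post, E.~L. (1947).
Recursive unsolvability of a problem of Thue.
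{\em Journal of Symbolic Logic}, 12(1):1--11.

\bibitem[Squier et al., 1994]{SOK}
Squier, C.~C., Otto, F., and Kobayashi, Y. (1994).
A finiteness condition for rewriting systems.
{\em Theoretical Computer Science}, 131(2):271--294.

\bibitem[Uehara et al., 2019]{Uehara}
Uehara, M., Kanamori, T., Takenouchi, T., and Matsuda, T. (2019).
Unified estimation framework for unnormalized models with statistical
efficiency. arXiv:1901.07710.

\bibitem[van der Vaart, 1998]{vdV}
van der Vaart, A.~W. (1998).
{\em Asymptotic Statistics}. Cambridge University Press.

\bibitem[Worrell, 2013]{Worrell}
Worrell, J. (2013).
Revisiting the equivalence problem for finite multitape automata.
arXiv:1303.6704.

\end{thebibliography}

\end{document}
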